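\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ppad}{\textup{\textsf{PPAD}}\xspace}
\newcommand{\pcircuit}{\textup{\textsc{Pure-Circuit}}\xspace}
\newcommand{\PURE}{\textup{\textsf{PURIFY}}\xspace}
\newcommand{\NOR}{\textup{\textsf{NOR}}\xspace}
\newcommand{\NOT}{\textup{\textsf{NOT}}\xspace}
\newcommand{\ORg}{\textup{\textsf{OR}}\xspace}
\newcommand{\ANDg}{\textup{\textsf{AND}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\mathbf{y}[#1]}

\title{Tight and Nearly Tight Bounds for $\eps$-Nash Equilibria\\ in Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

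\begin{document}
\maketitle

\begin{abstract}
\noindent We consider games on directed graphs in which each player may pay a price $p$ for an indivisible good that also serves its out-neighbors. Do Dinh and Hollender (2024) found the exact threshold below which $\eps$-well-supported equilibria of these games are \ppad-hard, and asked for the same for the weaker notion of $\eps$-Nash equilibrium. We determine this threshold exactly for graphs of in-degree at most $d\ge2$ when $p\ge 1-1/(2d^2)$, and up to an absolute constant factor for all $p$ and $d$. Without a degree bound it is asymptotic to $p$ as $p\to0$ and to $(1-p)^{3/2}$ as $p\to1$. For $p=1/2$ a small gap remains: we prove \ppad-hardness for $\eps=0.057$, and we compute a $0.062$-Nash equilibrium in polynomial time. The algorithm works for every graph and every price, where the best previous guarantee was $4/27\approx0.148$. It also allows each player to have its own price, and in that setting $\eps=0.061$ is \ppad-hard.
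\end{abstract}

\section{Introduction}

Whoever pays for a \emph{public} good, such as a street light or a piece of free software, also provides it to others. This creates an incentive to wait for somebody else to pay. When the benefit reaches only some of the other agents, the situation is described by a game on a graph, as proposed by Bramoull\'e and Kranton~\cite{BK07}.

We consider the \emph{best-shot} version of this game. Each player either produces the good at a price $p\in(0,1)$ or abstains, and gains one unit of utility if the good is produced by the player itself or by a neighbor. On undirected graphs every maximal independent set gives a pure Nash equilibrium~\cite{BK07}. On directed graphs, which are our subject, pure equilibria can fail to exist, and one turns to mixed equilibria and their approximations.

Two notions of approximation are standard. In an \emph{$\eps$-Nash equilibrium} ($\eps$-NE) no player can gain more than $\eps$ by deviating. An \emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE) requires in addition that every action in use is within $\eps$ of optimal. Hardness for $\eps$-NE is therefore the stronger statement. Papadimitriou and Peng~\cite{PP23} proved that finding an $\eps$-WSNE is \ppad-hard for some small constant $\eps$. Do Dinh and Hollender~\cite{DH24}, reducing from the \pcircuit problem of Deligkas et al.~\cite{DFHM22}, extended this to all $\eps<\min\{p,1-p\}$, which is optimal. Their first open question is whether tight results can also be obtained for $\eps$-NE.

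The progress on this question that we know of is algorithmic. Kanellopoulos and Melissourgos~\cite[Theorem~F.12]{KM26} use state propagation to find a $4/27$-NE for any price and any in-degree. For $p=1/2$ and in-degree two their guarantee is about $0.058$. We are not aware of a previously stated explicit hardness constant for $\eps$-NE in these games.

\paragraph*{Our contribution.}
We prove the following results for $\eps$-NE. Throughout, $d\ge2$ is a bound on the in-degree.
\begin{itemize}
\item \emph{Exact thresholds for large prices} (Theorem~\ref{thm:exact}). Let $g\in(p,1)$ solve $p=g^2+(1-g)g^d$, and let
\[
\eps_d(p)=g^2(1-g)(1-g^{d-1}).
\]
If $p\ge1-1/(2d^2)$, or if $d=2$ and $p\ge0.7$, then the problem is \ppad-hard for every constant $\eps<\eps_d(p)$ and solvable in polynomial time for every constant $\eps>\eps_d(p)$. The hardness is new; the matching algorithm is state propagation.

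\item \emph{All prices and degrees} (Theorem~\ref{thm:order}). For all $p$ and $d$, including $d=\infty$, the problem passes from hard to easy within an absolute constant factor of
\[
p(1-p)^2\min\{d-1,(1-p)^{-1/2}\}.
\]
The factor tends to $1$ as $p\to1$, and for $d\ge4$ also as $p\to0$. Thus for small prices the bound of~\cite{DH24} holds, up to a factor $1-o(1)$, for the weaker equilibrium notion and already at in-degree four.

\item \emph{Nearly tight constants} (Theorems~\ref{thm:alg} and~\ref{thm:constants}). A $0.062$-NE can be found in polynomial time on every graph, even if the players have individual prices. With the common price $1/2$, the problem is \ppad-hard for $\eps=0.057$ at in-degree three, and for $\eps=0.055$ at in-degree two. With individual prices it is \ppad-hard for $\eps=0.061$ at in-degree three.
\end{itemize}
We do not obtain the exact threshold for every price. In particular it remains open for $p=1/2$.

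The gadgets of~\cite{DH24} rely on forcing players to use pure strategies, which an $\eps$-NE never does. Every in-neighbor then contributes some noise, so a large in-degree destroys the signal. Our reduction keeps track of this noise and removes it gradually along chains of players. Our algorithm maintains an interval of strategies for each player. Its main new ingredient is a step that, when no interval can be shortened on its own, shortens all long intervals at once.

\section{Preliminaries}

We first fix the notation for the games and record the upper bounds that follow from propagation. We then recall the problem from which we reduce.

\subsection{Public Goods Games}

\begin{definition}[Public goods game]
A game consists of a directed graph on the set of players $[n]$, without loops or parallel edges, and a price $p\in(0,1)$. Let $N(i)$ be the set of in-neighbors of $i$. A player who produces receives $1-p$. A player $i$ who abstains receives $1$ if some member of $N(i)$ produces, and $0$ otherwise. In a game with \emph{individual prices}, player $i$ pays $p_i\in(0,1)$ in place of $p$.
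\end{definition}

The price is common to all players unless we say otherwise, and we write $q=1-p$. Prices and $\eps>0$ are rational. In hardness statements $p$ and $\eps$ are constants.

We describe a mixed strategy by the probability $x_i$ that player $i$ \emph{abstains}. Put $P_i=\prod_{j\in N(i)}x_j$, where the empty product is $1$. Producing yields $1-p$ and abstaining yields $1-P_i$ in expectation. So the most that $i$ can gain by deviating, called its \emph{regret}, is $\max\{x_i(P_i-p),(1-x_i)(p-P_i)\}$.

\begin{definition}[$\eps$-NE]
A profile $x\in[0,1]^n$ is an $\eps$-NE if every player $i$ satisfies
\begin{equation}\label{eq:ne}
x_i(P_i-p)\le\eps\qquad\text{and}\qquad(1-x_i)(p-P_i)\le\eps .
\end{equation}
\end{definition}

\begin{definition}[The value $\eps_d(p)$]\label{def:epsd}
For an integer $d\ge2$, let $g=g_d(p)$ be the solution in $(p,1)$ of $g(g-p)=(1-g)(p-g^d)$, and let $\eps_d(p)$ be the common value of the two sides.
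\end{definition}

The solution exists and is unique. Indeed, the left side increases from $0$, while the right side decreases to $0$ on $[p,p^{1/d}]$ and is nonpositive afterwards. Rearranging gives
\begin{equation}\label{eq:g}
p=g^2+(1-g)g^d,\qquad g-p=g(1-g)(1-g^{d-1}),\qquad \eps_d(p)=g^2(1-g)(1-g^{d-1}).
\end{equation}

Part~(a) of the next lemma is the state propagation bound, and we do not claim it as new: the values $\eps_2(1/2)\approx0.058$ and $\sup_{p,d}\eps_d(p)=4/27$ are the guarantees of~\cite{KM26} quoted above. Part~(b) adds a rule for players of large in-degree.

\begin{lemma}\label{lem:prop}
For constant $p$ and $\eps$, an $\eps$-NE can be found in polynomial time
\begin{enumerate}[(a)]
\item on graphs of in-degree at most $d$, if $\eps>\eps_d(p)$ or $\eps\ge pq^2(d-1)$;
\item on all graphs, if $\eps\ge\min\{p,\sqrt{pq^3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix rationals $p\le g\le b\le1$. First mark as \emph{high} every player $i$ with $b^{|N(i)|}<p$. Then apply two rules to unmarked players for as long as possible: a player whose in-neighbors are all high becomes \emph{low}, and a player with a low in-neighbor becomes high. Set $x_i=b$ for high players, $x_i=0$ for low players, and $x_i=g$ for the others.

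A high player has $P_i<p$, and hence regret at most $(1-b)p$. A low player has $P_i=b^{|N(i)|}\ge p$, and hence regret $0$. An unmarked player of in-degree $k$ has an unmarked in-neighbor and no low one. Thus $g^k\le P_i\le g$, and its regret is at most $\max\{g(g-p),(1-g)(p-g^k)\}$. For $g=p$ this is at most $pq^2(k-1)$.

For (a), take $b=1$ and either $g$ close enough to $g_d(p)$ or $g=p$. For (b), if $\eps\ge p$ let everybody produce. Otherwise take $g=p$ and $b=\max\{p,1-\eps/p\}$, so that $(1-b)p\le\eps$. An unmarked player of in-degree $k$ has $b^k\ge p$. If $b=p$, then $k=1$ and its regret is $0$. If $b=1-\eps/p$, then $p\le b^k\le1/(1+k\eps/p)$. So $k\le q/\eps$, and its regret is at most $pq^3/\eps\le\eps$.
\end{proof}

\subsection{\pcircuit}

\begin{definition}[\pcircuit~\cite{DFHM22}]
An instance has a set $V$ of nodes and a set of gates. Each gate involves three distinct nodes $u,v,w$, and each node is an output of exactly one gate. The task is to find $\mathbf y\colon V\to\{0,1,\bot\}$ satisfying all gates, which are of two types.
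\begin{itemize}
\item A \NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $\val w=1$. If some input is $1$, then $\val w=0$.
\item A \PURE gate has input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If $\val u\in\{0,1\}$, then $\val v=\val w=\val u$.
\end{itemize}
\end{definition}

\begin{theorem}[\cite{DFHM22}]
\pcircuit is \ppad-complete.
\end{theorem}

\section{An Algorithm for All Prices}

\begin{theorem}\label{thm:alg}
Given a public goods game on any directed graph, with individual prices as part of the input, a $0.062$-NE can be computed in polynomial time.
\end{theorem}

In this section $\eps=0.062$, $\eta=0.0617$ and $\delta=\eps-\eta$. The constant comes from the following inequality.

\begin{lemma}\label{lem:ineq}
For $r\in\{2,3,9\}$, $y,p\in(0,1)$ and $P\in[0,1]$,
\[
\min\{y^r(P-p),\ (1-y)(p-P^r)\}\le\eta .
\]
\end{lemma}

\begin{proof}
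If both terms exceed $\eta$, then $P-P^r>\eta\,(y^{-r}+\frac1{1-y})$. Let $t>0$ and $B=rt^{r+1}$. Bounding the convex function $y^{-r}$ by its tangent at $1/t$, and then using the AM--GM inequality, we get
\[
y^{-r}+\frac1{1-y}\ \ge\ (r+1)t^r-B+B(1-y)+\frac1{1-y}\ \ge\ (r+1)t^r-B+2\sqrt B=:M .
\]
On the other hand, $P-P^r\le(1-1/r)\,r^{-1/(r-1)}=:D$. We choose $t$ as follows.
\[
\begin{array}{c|c|c|c}
r&t&M\text{ is at least}&D\text{ is at most}\\\hline
2&1.5&5.19&0.25\\
3&1.4&6.24&0.385\\
9&1.175&10.98&0.676
\end{array}
\]
In each row $D\le\eta M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A \emph{box} gives each player a nonempty interval $[\ell_i,h_i]\subset(0,1)$. Write $L_i=\prod_{j\in N(i)}\ell_j$ and $H_i=\prod_{j\in N(i)}h_j$. The box is \emph{stable} if, for every $i$,
\begin{equation}\label{eq:stable}
\ell_i(H_i-p_i)\le\eps\qquad\text{and}\qquad(1-h_i)(p_i-L_i)\le\eps .
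\end{equation}
It is \emph{tight} if both left sides exceed $\eta$ whenever $\ell_i<h_i$. It is \emph{$r$-narrow} if $h_i^r\le\ell_i$ for every $i$. A stable box whose intervals are single points is an $\eps$-NE. Note that the inequalities~\eqref{eq:stable} of a player remain true when the intervals of other players shrink.

We use two operations. The first is in the spirit of iterated elimination of strategies in games with monotone best responses~\cite{MR90}.

\paragraph{Tightening.}
Take a stable box. For a player with $\ell_i<h_i$, a \emph{move} raises $\ell_i$ to $\min\{\ell_i+\delta,h_i\}$ or lowers $h_i$ to $\max\{h_i-\delta,\ell_i\}$. Perform moves that preserve stability until none is left. This takes at most $n(1+1/\delta)$ moves, and it preserves $r$-narrowness.

Raising $\ell_i$ can violate only the first inequality of player $i$, whose left side it changes by at most $\delta$. So if this move is unavailable, that left side exceeds $\eps-\delta=\eta$. The same holds for lowering $h_i$ and the second inequality. Hence the resulting box is tight.

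\paragraph{Halving.}
Let $r\in\{2,3,9\}$, and take a box that is stable, tight and $r^2$-narrow. We turn it into a stable $r$-narrow box. Call $i$ \emph{wide} if $h_i^r>\ell_i$. Players that are not wide keep their intervals. For a wide player put $z_i=\ell_i^{1/r}$, so that
\[
\ell_i<h_i^r\le z_i<h_i .
\]
Set $\ell_i'=h_i^r$, and let $h_i'$ be the largest number of the form $\ell_i'+k\delta$, with $k\ge0$ an integer, such that $(h_i')^r\le\ell_i$. Then $z_i-\delta\le h_i'\le z_i$. The new box is contained in the old one and is $r$-narrow. Every player $j$, wide or not, satisfies $\ell_j'\ge h_j^r$ and $(h_j')^r\le\ell_j$. Therefore
\[
L_i'\ge H_i^r\qquad\text{and}\qquad H_i'\le L_i^{1/r}.
\]

Stability needs to be checked only for a wide player $i$. By tightness, $(1-h_i)(p_i-L_i)>\eta$. Lemma~\ref{lem:ineq} with $y=h_i$ and $P=L_i^{1/r}$ then gives
\[
\ell_i'(H_i'-p_i)\le h_i^r(L_i^{1/r}-p_i)\le\eta .
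\]
By tightness again, $z_i^r(H_i-p_i)>\eta$. The lemma with $y=z_i$ and $P=H_i$ gives $(1-z_i)(p_i-H_i^r)\le\eta$, and so
\[
(1-h_i')(p_i-L_i')\le(1-h_i')(p_i-H_i^r)\le\eta+\delta=\eps .
\]

\paragraph{The algorithm.}
Start with all intervals equal to $[0.05,0.95]$. This box is stable, and it is $81$-narrow because $0.95^{81}<e^{-4}<0.05$. For $r=9,3,2$ in this order, tighten and then halve. The last round is valid because a $3$-narrow box is $4$-narrow. Finally, tighten once more. All endpoints come from a fixed finite set of rationals, so the running time is polynomial.

The final box is stable, tight and $2$-narrow. We claim that all its intervals are points. If $\ell_i<h_i$, then tightness gives, for every $z\in[\ell_i,h_i]$,
\begin{equation}\label{eq:gap}
H_i-L_i>\frac{\eta}{\ell_i}+\frac{\eta}{1-h_i}\ge\frac{\eta}{z(1-z)}\ge4\eta .
\end{equation}
Since $H_i-L_i\le H_i-H_i^2\le1/4$, we get $z(1-z)>4\eta>0.44\cdot0.56$. So every interval that is not a point lies in $(0.44,0.56)$. As $0.56^3<0.44^2$, the whole box is $3/2$-narrow. But then $H_i-L_i\le H_i-H_i^{3/2}\le4/27<4\eta$ for all $i$, so~\eqref{eq:gap} holds for no player. This proves the claim, and the box is an $\eps$-NE.
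\end{proof}

\section{Reduction from \pcircuit}

We give one reduction, whose correctness depends on a few numerical conditions, and then verify these conditions in each regime. Two ideas are borrowed. Representing a node by a group of players is how $\eps$-NE are handled for graphical games in~\cite{DFHM23}. Obtaining \PURE by testing a single value against a product of several copies is the idea of the gadget in~\cite{DH24}, which builds on~\cite{DFHM22}.

Fix $\eps$ and a finite $d\ge2$. Given a pair $(a,b)\in[0,1]^2$, call a set of players \emph{low} if all its members have $x_i\le a$, and \emph{high} if all have $x_i\ge b$.

\begin{definition}[Steps and chains]
For $1\le k\le d$, there is a \emph{step} $(a,b)\to_k(a',b')$ of degree $k$ if
\begin{equation}\label{eq:step}
a'(b^k-p)\ge\eps\qquad\text{and}\qquad(1-b')(p-a^k)\ge\eps .
\end{equation}
A \emph{chain} is a nonempty finite sequence of consecutive steps. When individual prices are allowed, each step may use its own rational price.
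\end{definition}

\paragraph{Observation.}
Comparing~\eqref{eq:step} with~\eqref{eq:ne}, a player with the price of the step satisfies, in every $\eps$-NE,
\begin{equation}\label{eq:force}
P_i\ge b^k\ \Longrightarrow\ x_i\le a',\qquad\qquad P_i\le a^k\ \Longrightarrow\ x_i\ge b' .
\end{equation}

\begin{theorem}\label{thm:reduction}
Suppose that there are algebraic numbers $a<\gamma<b$ in $[0,1]$ and
\begin{enumerate}[(i)]
\item a chain of odd length from $(a,b)$ to $(a,b)$;
\item a chain from $(a,b^2)$ to $(a,b)$ whose first step has degree at most $d/2$;
\item chains from $(a,\gamma)$ to $(a,b)$ and from $(\gamma,b)$ to $(a,b)$.
\end{enumerate}
Then finding an $\eps$-NE is \ppad-hard for games of in-degree at most $d$ that use only the prices of these chains.
\end{theorem}

\begin{proof}
Appending the chain~(i) where necessary, we may assume that the chain in~(ii) has odd length and that those in~(iii) have even length.

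\textbf{Construction.}
A \emph{block} is a set of $2d-1$ players, and different blocks are disjoint. To \emph{attach} a chain $\pi_0\to_{k_1}\pi_1\to_{k_2}\dots\to_{k_t}\pi_t$ to a set $C_0$ of at least $d$ players, we create blocks $C_1,\dots,C_t$. Each player of $C_j$ gets the price of the $j$th step and exactly $k_j$ in-neighbors, all in $C_{j-1}$. By~\eqref{eq:force}, if $C_{j-1}$ is low for $\pi_{j-1}$ then $C_j$ is high for $\pi_j$, and the same holds with low and high exchanged. We call $C_t$ the \emph{output}. We use three gadgets.
\begin{itemize}
\item The \NOT gadget attaches chain~(i) to a block.
\item The \NOR gadget takes two blocks and builds the blocks of chain~(ii) as above, except that each player of $C_1$ has $k_1$ in-neighbors in \emph{each} input block. By De Morgan's laws, \NOT and \NOR gadgets can be composed into \ORg and \ANDg gadgets for any number of blocks.
\item The \PURE gadget takes a block $B$. To every subset $S\subset B$ of size $d$ it attaches the chain from $(\gamma,b)$, with output $Y_S$, and the chain from $(a,\gamma)$, with output $Z_S$. Its two outputs are the \ORg of all $Y_S$ and the \ANDg of all $Z_S$.
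\end{itemize}
Given a \pcircuit instance, we create a block $B_u$ for every node $u$. For every gate we apply its gadget to the blocks of its inputs, and identify the outputs of the gadget with the blocks of its outputs. Each node is an output of exactly one gate, so every player receives its in-neighbors once and has in-degree at most $d$. All gadgets have constant size.

\textbf{Correctness.}
Fix an $\eps$-NE. A block has value $1$ if it is low for $(a,b)$, value $0$ if it is high for $(a,b)$, and value $\bot$ otherwise. Let $\val u$ be the value of $B_u$. This assignment can be computed in polynomial time.

\paragraph{\NOR gates.}
If some input has value $1$, then every $i\in C_1$ has $P_i\le a^{k_1}$, so $C_1$ is high for $\pi_1$. The chain has odd length, so the output has value $0$. If both inputs have value $0$, then $P_i\ge(b^2)^{k_1}$, so $C_1$ is low for $\pi_1$ and the output has value $1$.

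In the same way, the \NOT gadget negates the values $0$ and $1$. Hence the \ORg and \ANDg gadgets are correct on inputs in $\{0,1\}$. Moreover, whatever the other inputs are, \ORg outputs $1$ if one input is $1$, and \ANDg outputs $0$ if one input is $0$.

\paragraph{\PURE gates.}
If $B$ has value $1$, then every $S$ is low for both $(\gamma,b)$ and $(a,\gamma)$. The two chains have even length, so all $Y_S$ and $Z_S$ have value $1$, and so do both outputs. The case of value $0$ is symmetric.

In every case, among the $2d-1$ players of $B$ there are $d$ with $x_i\le\gamma$ or $d$ with $x_i\ge\gamma$. Let $S$ be such a set. In the first case $S$ is low for $(\gamma,b)$, so $Y_S$ and the first output have value $1$. In the second case $S$ is high for $(a,\gamma)$, so $Z_S$ and the second output have value $0$. Thus $\mathbf y$ satisfies all gates.
\end{proof}

An $\eps$-NE is also an $\eps'$-NE for all $\eps'\ge\eps$, so each hardness result below extends to smaller $\eps$.

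\subsection{Exact Thresholds}

\begin{theorem}\label{thm:exact}
Let $d\ge2$ be an integer and $p\in(0,1)$. Finding an $\eps$-NE of a game with price $p$ and in-degree at most $d$ is \ppad-hard for every constant
\[
\eps<\min\Big\{\eps_d(p),\ \frac{pq}{(1+\sqrt d)^2}\Big\}.
\]
If $p\ge1-1/(2d^2)$, or if $d=2$ and $p\ge0.7$, the minimum equals $\eps_d(p)$. In these cases the problem is \ppad-hard for $\eps<\eps_d(p)$ and solvable in polynomial time for $\eps>\eps_d(p)$.
\end{theorem}

For example, for $d=2$ and $p=45/64$ we have $g=3/4$, and the threshold is $9/256$.

\begin{proof}
Let $a=p/(1+\sqrt d)$, $b=1-\eps/(p-a)$ and $\gamma=g=g_d(p)$. We have
\[
\frac1a+\frac d{p-a}=\frac{(1+\sqrt d)^2}{p}<\frac q\eps .
\]
So $b\in(0,1)$, and Bernoulli's inequality gives $b^d-p\ge q-d\eps/(p-a)\ge\eps/a$. Thus
\begin{equation}\label{eq:ab}
a(b^k-p)\ge\eps\quad\text{for }1\le k\le d,\qquad\qquad(1-b)(p-a)=\eps .
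\end{equation}
Since $g^d<p<b^d$, we have $a<p<g<b$. By~\eqref{eq:ab} there are steps $(a,b)\to_1(a,b)$ and $(a,b^2)\to_1(a,b)$. These give conditions (i) and~(ii) of Theorem~\ref{thm:reduction}.

For~(iii), consider the convex function
\[
\psi(z)=\frac{\eps}{1-z}+\Big(\frac{\eps}{z-p}\Big)^d,\qquad z\in(p,1).
\]
As $\eps<\eps_d(p)$, Definition~\ref{def:epsd} gives $\eps/(1-g)<p-g^d$ and $\eps/(g-p)<g$. Hence $\psi(g)<p$. By~\eqref{eq:ab}, $\psi(b)\le p-a+a^d<p$. So $\psi$ is bounded away from $p$ on $[g,b]$. In a fine enough subdivision $g=z_0<z_1<\dots<z_T=b$, the numbers $c_j=\eps/(z_j-p)<1$ therefore satisfy
\[
\frac{\eps}{1-z_{j+1}}+c_j^d\le p\qquad(0\le j<T).
\]
Together with~\eqref{eq:ab}, this gives steps
\[
(a,z_j)\to_1(c_j,b)\to_d(a,z_{j+1}),
\]
and hence a chain from $(a,g)$ to $(a,b)$. Also $(g,b)\to_d(a,g)$, by~\eqref{eq:ab} and $(1-g)(p-g^d)>\eps$. So~(iii) holds, and the problem is \ppad-hard.

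It remains to compare the two terms of the minimum. Put $u=1-g$. By~\eqref{eq:g} we have $g^2\le p$ and $u<q$, so $\eps_d(p)\le pq^2(d-1)$. This is at most $pq/(1+\sqrt d)^2$ when $q\le1/(2d^2)$, because $(d-1)(1+\sqrt d)^2\le2(d^2-1)$.

For $d=2$ we have $p=(1-u)^2(1+u)$, which decreases in $u$, and $q=u(1+u-u^2)$. If $p\ge0.7$, then $u<0.255$, and
\[
\frac{pq}{\eps_2(p)}=\frac1u+2-u^2>5.85>(1+\sqrt2)^2 .
\]
The algorithm for $\eps>\eps_d(p)$ is Lemma~\ref{lem:prop}(a).
\end{proof}

\subsection{All Prices and Degrees}

\begin{theorem}\label{thm:order}
Let $p\in(0,1)$, $d\in\{2,3,\dots\}\cup\{\infty\}$ and $\theta=pq^2\min\{d-1,q^{-1/2}\}$. Finding an $\eps$-NE of a game with price $p$ and in-degree at most $d$ is \ppad-hard for $\eps<\theta/8$ and solvable in polynomial time for $\eps\ge2\theta$. The factors $1/8$ and $2$ can be replaced by $1-o(1)$ and $1+o(1)$ as $p\to1$, uniformly in $d\ge2$, and as $p\to0$, uniformly in $d\ge4$.
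\end{theorem}

\begin{proof}
Let $t=\min\{d-1,q^{-1/2}\}\ge1$, so that $\theta=pq^2t$ and $pq^2\le\theta\le p$.

\paragraph{Upper bounds.}
Lemma~\ref{lem:prop} applies whenever $\eps\ge\min\{p,\theta/\sqrt p\}$, since $\theta/\sqrt p$ is either at least $pq^2(d-1)$ or equal to $\sqrt{pq^3}$. This minimum is at most $\theta\cdot\min\{q^{-2},p^{-1/2}\}$. The last factor is at most $2$, as one sees by distinguishing $p\le1/4$ and $p\ge1/4$. It tends to $1$ as $p\to0$ and as $p\to1$.

\paragraph{Hardness for all $p$.}
We apply Theorem~\ref{thm:exact} with the degree bound $m=\lceil t\rceil+1\le d$. Since $m\le t+2\le3t$ and $qt^2\le1$,
\[
\frac{pq}{(1+\sqrt m)^2}\ge\frac{pq}{8t}\ge\frac\theta8 .
\]
Let $g=g_m(p)$ and $u=1-g<q$. We have $g^{m-1}\le1/(1+tu)$ and $tu\le\sqrt q$, so~\eqref{eq:g} gives
\begin{equation}\label{eq:lower}
\eps_m(p)\ge\frac{g^2u^2t}{1+\sqrt q}.
\end{equation}
Again by~\eqref{eq:g}, $p\le g^2(1+u)$ and $q\le1-g^2=u(2-u)$. Hence $pq^2\le g^2u^2(4-3u^2+u^3)\le4g^2u^2$, and $\eps_m(p)\ge\theta/8$.

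\paragraph{Hardness as $p\to1$.}
Keep the same $m$. By~\eqref{eq:g}, $q-u=g-p\le(m-1)u^2\le2tq^2\le2q^{3/2}$. So $u=(1-o(1))q$ and $g\to1$, and~\eqref{eq:lower} gives $\eps_m(p)\ge(1-o(1))\theta$. Since $m\le q^{-1/2}+2$, also $pq/(1+\sqrt m)^2\ge(1-o(1))pq^{3/2}\ge(1-o(1))\theta$.

\paragraph{Hardness as $p\to0$.}
Fix a rational $\lambda\in(0,1)$. Let $\eps=(1-\lambda)p$, $a=p^{2/3}$, $\gamma=p^{1/3}$ and $b=\lambda/2$. For small enough $p$ we have $a<\gamma<b$ and
\[
a(b^4-p)\ge\eps,\qquad(1-b)(p-p^{4/3})\ge\eps,\qquad\gamma(\gamma^2-p)=p-p^{4/3}\ge\eps .
\]
As $a^2=\gamma^4=p^{4/3}$, these inequalities give the steps
\[
(a,b)\to_2(a,b),\qquad(a,b^2)\to_2(a,b),\qquad(a,\gamma)\to_2(\gamma,b)\to_4(a,b).
\]
So Theorem~\ref{thm:reduction} applies with in-degree four, and $\eps\ge(1-\lambda)\theta$.
\end{proof}

\subsection{Nearly Tight Constants}

\begin{theorem}\label{thm:constants}
Finding an $\eps$-NE is \ppad-hard in each of the following cases:
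\begin{enumerate}[(a)]
\item $\eps=0.057$, common price $1/2$, in-degree at most three;
\item $\eps=0.055$, common price $1/2$, in-degree at most two;
\item $\eps=0.061$, individual prices, in-degree at most three.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a common price and $k\in\{1,2\}$. Let $W_k$ be the set of pairs $\pi$ for which $\pi\to_k\pi$ holds with both inequalities strict. This set is convex, because $1/(z^k-p)$ is convex on $(p^{1/k},1]$ and $1/(p-z^k)$ is convex on $[0,p^{1/k})$. On a segment inside $W_k$ the slack in both inequalities is bounded away from zero. So consecutive points of a fine enough subdivision are joined by steps. Hence \emph{there is a chain from any pair in $W_k$ to any other}.

The tables below list steps together with the two products in~\eqref{eq:step}, rounded down.

\paragraph{Case (a).} Let $a=0.217$, $\gamma=0.62$ and $b=0.874$.
\[
\begin{array}{rcl|ll}
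(a,b)&\to_2&(a,b)&0.05726&0.05706\\
(\gamma,b)&\to_3&(0.345,0.78)&0.05783&0.05756\\
(0.345,0.78)&\to_1&(a,\gamma)&0.06076&0.05890\\
(a,\gamma)&\to_1&(0.48,0.788)&0.05760&0.05999\\
(0.48,0.788)&\to_2&(0.48,0.788)&0.05805&0.05715
\end{array}
\]
The first row is condition~(i) of Theorem~\ref{thm:reduction}. Both $(0.48,0.788)$ and $(a,b)$ lie in $W_2$, so there is a chain from $(\gamma,b)$ through $(a,\gamma)$ to $(a,b)$. This is~(iii). Since $b^2\ge\gamma$, the step of degree one from $(a,\gamma)$ is also a step from $(a,b^2)$, which gives~(ii).

\paragraph{Case (b).} Let $a=0.201$, $\gamma=0.6$ and $b=0.88$.
\[
\begin{array}{rcl|ll}
(a,b)&\to_2&(a,b)&0.05515&0.05515\\
(\gamma,b)&\to_2&(a,\gamma)&0.05515&0.05600\\
(a,\gamma)&\to_1&(0.55,0.816)&0.05500&0.05501\\
(0.55,0.816)&\to_2&(0.335,0.665)&0.05556&0.06616\\
(0.335,0.665)&\to_1&(0.335,0.665)&0.05527&0.05527\\
(0.2,0.8)&\to_1&(0.2,0.8)&0.06000&0.06000\\
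(0.2,0.8)&\to_1&(0.4,0.8)&0.12000&0.06000\\
(0.4,0.8)&\to_2&(0.4,0.8)&0.05600&0.06800
\end{array}
\]
We pass from $(0.335,0.665)$ to $(0.2,0.8)$ inside $W_1$, and from $(0.4,0.8)$ to $(a,b)$ inside $W_2$. Conditions (i)--(iii) follow as in case~(a).

\paragraph{Case (c).}
Let $c(y,z)=\eps/y+\eps/(1-z)$. For rational pairs in $(0,1)^2$, there is a step $(y,z)\to_k(y',z')$ whenever $z^k-y^k\ge c(y',z')$: use the price $y^k+\eps/(1-z')$. Let
\[
a=0.216,\quad\gamma=0.6,\quad b=0.844,\quad\sigma=(0.38,0.727),\quad\tau=(0.256,0.86).
\]
Direct computation gives
\begin{gather*}
c(\sigma)<0.384\le\min\{\gamma-a,\ b^3-\gamma^3,\ 0.727^2-0.38^2\},\\
\max\{c(\tau),c(a,b)\}<0.674<0.86^2-0.256^2 .
\end{gather*}
As $b\ge b^2\ge\gamma$, each of $(a,\gamma)$, $(a,b^2)$ and $(a,b)$ has a step of degree one to $\sigma$. Moreover $(\gamma,b)\to_3\sigma$, $\sigma\to_2\sigma$ and $\tau\to_2(a,b)$.

The function $z^2-y^2-c(y,z)$ is concave where $(1-z)^3\le\eps$, and this region contains the segment from $\sigma$ to $\tau$. The function is positive at both ends, so it is bounded away from zero on the segment. A fine rational subdivision is therefore a chain from $\sigma$ to $\tau$. This yields all the chains required by Theorem~\ref{thm:reduction}, where the step $\sigma\to_2\sigma$ fixes the parity in~(i).
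\end{proof}

\section{Open Problems}

Our results leave the following questions.
\begin{itemize}
\item Is there a sharp threshold for $p=1/2$, and what is it? The remaining range is from $0.057$ to $0.062$ on general graphs, and from $0.055$ to $\eps_2(1/2)\approx0.058$ at in-degree two.
\item For which prices is $\eps_d(p)$ the threshold? Unless \ppad is solvable in polynomial time, it is not for all of them: $\eps_2(3/8)=1/16$ exceeds the guarantee of Theorem~\ref{thm:alg}.
\item Does the halving step improve the known guarantees for other games in which best responses are monotone?
\end{itemize}

\end{document}
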